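# Polylogarithmic Learning Rates Are Necessary and Sufficient for SGD to Avoid All Saddle Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic gradient descent (SGD) with nondegenerate noise avoids saddle points at which the Hessian has a negative eigenvalue. We determine which learning rates make it avoid all saddle points of a smooth loss. The noise is any bounded nondegenerate martingale noise, so it may be anisotropic, state dependent and non-Gaussian. In the finite-time regime, SGD with learning rate $\gamma$ leaves every isolated saddle in $\exp(\gamma^{-o(1)})$ steps on average. In the asymptotic regime, we consider regularly varying rates $\gamma_k=o(1/\log k)$. Such a rate guarantees convergence to local minimizers, for all smooth coercive losses with finitely many critical values, if and only if $\gamma_k\ge(\log k)^{-b}$ infinitely often for some $b$. In particular, every power law fails. The main tool is a deterministic descent inequality for polynomial gradient flows with rough forcing.

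## 1 Introduction

SGD is the standard method for minimizing non-convex losses, and its noise is usually credited with keeping it away from saddle points. This is a theorem for *strict* saddles, where the Hessian has a negative eigenvalue (Pemantle, 1990; Brandière and Duflo, 1996; Ge et al., 2015; Mertikopoulos et al., 2020). The theorem asks little of the noise beyond exciting the unstable directions. This generality matters, because mini-batch noise is neither Gaussian nor isotropic.

Degenerate saddles can attract stochastic algorithms (Pemantle, 1991). Karatapanis (2018) pointed out that there was no systematic way to decide when this happens. In one dimension, he showed that a saddle of finite order is avoided if the learning rate decays like a small enough power. This raises the question of which learning rates avoid all saddles, in every dimension and under general noise. We answer it for smooth losses.

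Our contributions are the following.

- We prove a descent inequality for polynomial losses whose constant does not depend on the coefficients. It serves in place of the Gibbs distribution, which is unavailable for general noise.
- We show that SGD escapes every isolated saddle in mean time $\exp(\gamma^{-o(1)})$. We also show that each rate $\gamma_k=(\log k)^{-b}$ with $b>1$ leads to local minimizers, with no condition on the Hessian.
- We show that every rate decaying faster than all powers of $\log k$ fails. A finite sum in dimension at most three, with only two critical points, already traps SGD at a saddle.

## 2 Main results

Let $f:\mathbb R^d\to\mathbb R$ be the loss. SGD with deterministic learning rates $\gamma_k>0$ is
$$w_{k+1}=w_k-\gamma_k\big(\nabla f(w_k)+\xi_{k+1}\big),\tag{2.1}$$
where the iterates and the noise are adapted to a filtration $(\mathcal F_k)$. A *saddle* is any critical point that is not a local minimizer. It is *isolated* if some neighborhood contains no other critical point.

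**Main assumptions.**

- **(A.1)** $f$ is $C^\infty$, and $f(w)\to\infty$ as $|w|\to\infty$.
- **(A.2)** For each bounded set there are $B,\nu>0$ such that, whenever $w_k$ lies in that set,
$$\mathbb E[\xi_{k+1}\mid\mathcal F_k]=0,\qquad|\xi_{k+1}|\le B,\qquad\Sigma_k:=\mathbb E[\xi_{k+1}\xi_{k+1}^\top\mid\mathcal F_k]\succeq\nu I.$$
- **(A.3)** $\gamma_k$ is nonincreasing, $\sum\gamma_k=\infty$ and $\gamma_k\log k\to0$. It is also regularly varying: for some $a\in[0,1]$, $\gamma_{\lfloor tk\rfloor}/\gamma_k\to t^{-a}$ for all $t>0$.

Mini-batch SGD on a finite sum of smooth losses, with a fixed batch size and sampling with replacement, satisfies (A.2) if the sample gradients affinely span $\mathbb R^d$ at each point. Otherwise, adding any independent, centered, bounded and nondegenerate perturbation restores (A.2). The condition $\gamma_k\log k\to0$ excludes the annealing regime, in which SGD may keep leaving true local minima.

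### 2.1 A descent inequality for rough noise

The usual descent lemma for SGD loses order $\gamma^2$ per step. It says nothing over the $\gamma^{-2}$ steps needed to diffuse along a flat valley. For polynomials, this loss does not accumulate.

**Theorem 2.1.** *For $d,D\in\mathbb N$ and $\theta\in(0,1)$ there is $K\ge1$ with the following property. Let $p$ be a polynomial on $\mathbb R^d$ of degree at most $D$. Let $X$ and $M$ be Lipschitz paths on a compact interval such that*
$$\dot X=-\nabla p(X)+\dot M\ \text{ a.e.},\qquad|M_t-M_s|\le m|t-s|^{(1+\theta)/2}.\tag{2.2}$$
*Then, for all $s<t$,*
$$p(X_t)-p(X_s)+\frac{|X_t-X_s|^2}{2(t-s)}\le Km^2(t-s)^\theta.\tag{2.3}$$

The proof is in Appendix B. For $\theta=1$ the inequality is elementary and holds for every smooth function. The content is that $\theta$ may be arbitrarily small, so the forcing may be almost as rough as Brownian motion. When $M$ is the accumulated noise of SGD, the right side is at most $\gamma^{1-2\theta-o(1)}$ over $\gamma^{-2}$ steps.

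### 2.2 Saddle avoidance in the finite-time regime

Call $w$ an *$\epsilon$-bottom* if $f>f(w)-\epsilon$ on the connected component of $\{f\le f(w)+\epsilon\}$ that contains $w$. From such a point one cannot descend by $\epsilon$ without first climbing by more than $\epsilon$.

**Theorem 2.2.** *Assume (A.1) and (A.2). Let $\Omega$ be bounded and $0<\delta<1/(2d+2)$. There are $C,\gamma_*>0$ such that the following holds for $\gamma\le\gamma_*$. If $\gamma/2\le\gamma_i\le\gamma$ for $k\le i\le k+\gamma^{-3}$, then on $\{w_k\in\Omega\}$,*
$$\mathbb P\Big(\text{some }w_i,\ k\le i\le k+\gamma^{-3},\text{ is a }\gamma^{1-\delta}\text{-bottom with }f(w_i)\le f(w_k)\ \Big|\ \mathcal F_k\Big)\ge\exp\big(-C\gamma^{-(2d+2)\delta}\big).$$

The proof is in Appendix C. A small ball around an isolated saddle contains no $\epsilon$-bottom when $\epsilon$ is small (Appendix D). Since $\delta$ can be arbitrarily small, repeated trials show that constant-rate SGD leaves this ball in $\exp(\gamma^{-o(1)})$ steps on average. Leaving a strict local minimum takes at least $\exp(c/\gamma)$ steps. The next result uses the gap between these two time scales.

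### 2.3 Saddle avoidance in the asymptotic regime

The decisive condition on the learning rate is
$$\gamma_k\ge(\log k)^{-b}\quad\text{for some }b<\infty\text{ and infinitely many }k.\tag{2.4}$$

**Theorem 2.3.** *Assume (A.1)–(A.3) and (2.4). Almost surely on the event that $(w_k)$ is bounded:*

1. *$w_k$ does not converge to an isolated saddle.*
2. *If $f$ has finitely many critical values in each bounded interval, every limit point of $(w_k)$ is a local minimizer.*

Part 2 covers all coercive real-analytic losses, including those with non-isolated critical points. The proof is in Appendix D. Condition (2.4) is also necessary.

**Theorem 2.4.** *Let $(\gamma_k)$ satisfy (A.3) but not (2.4). There are a loss satisfying (A.1) in dimension $d\le3$, i.i.d. finitely supported noise satisfying (A.2), and an initial point with the following properties. The loss has exactly two critical points, a saddle and a global minimizer. It decreases strictly along the segment from the saddle to the minimizer. With positive probability, SGD converges to the saddle.*

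The proof is in Appendix F. The theorem applies to every power law $k^{-a}$ with $0<a\le1$, and also to $\exp(-\sqrt{\log k})$.

## 3 A saddle that traps SGD

We describe the construction in the main case $\sum\gamma_k^2=\infty$. Write $w=(x,y)\in\mathbb R\times\mathbb R^2$. The noise is $\xi=(\xi^0,\xi^1,2\xi^2)$, where the $\xi^i$ are independent and uniform on $\{-1,0,1\}$. Then (2.1) is single-sample SGD for the 27 losses $f(w)+\xi\cdot w$. The noise covariance in $y$ is $\Sigma=\operatorname{diag}(2/3,8/3)$.

**Lemma 3.1.** *There are $\mu>0$ and a smooth periodic family $\Gamma(t)$ of positive definite $2\times2$ matrices such that the symmetric solution $P_0$ of $\Gamma P_0+P_0\Gamma=\Gamma'$ satisfies $\operatorname{tr}(P_0(t)\Sigma)=-\mu$ for all $t$.*

The proof is in Appendix E. The loss is
$$f(x,y)=\tfrac12y^\top H(x)y+|y|^4-g(x),\qquad H(x)=\begin{cases}\lambda(x)\Gamma(1/x),&x>0,\\0,&x\le0.\end{cases}\tag{3.1}$$
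Here $\lambda$ and $g'$ vanish to infinite order at $0$, and $g$ increases up to $x=2$.

The $x$-axis is the floor of a gently descending valley. Its cross-section changes shape infinitely often near the saddle. Because the noise is anisotropic, each cycle of shapes pushes SGD back toward the saddle. As the learning rate decreases, more cycles become effective, and they form a barrier although the floor never rises.

## 4 Related work

The theory of strict saddles has been corrected and extended by Raimond and Tarrès (2023), and Qiu et al. (2026) weaken its noise and smoothness assumptions. These results rely on linear instability. Anandkumar and Ge (2016) escape some degenerate saddles with a third-order algorithm. A recent preprint (arXiv:2612.31290) studies escape from degenerate saddles for updates scaled by the Fisher information.

Two lines of work are closest to ours.

- Karatapanis (2018) treats $d=1$ with $|f'(x)|$ comparable to $|x|^m$, and finds the threshold $a=\frac12+\frac1{2m}$ for $\gamma_k=k^{-a}$. Our results hold in all dimensions and allow infinite-order degeneracy. In that setting no power law suffices.
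- Annealing theory controls escape times up to polynomial factors for reversible diffusions (Holley et al., 1989), but needs the Gibbs distribution. Large deviation theory allows general noise (Azizian et al., 2024), but resolves times only up to factors $\exp(o(1/\gamma))$. That precision does not decide the behavior of any given rate with $\gamma_k\log k\to0$.

Our proofs use several known ideas. Lipschitz vector fields tangent to singular sets go back to Mostowski (1985) and Parusiński (1994). We obtain the version we need from the selection theorem of Fefferman and Shvartsman (2018). Lemma B.1 is the integration argument of Young (1936). The last step of Appendix B parallels the stratified chain rule of Bolte et al. (2007) and Davis et al. (2020). Counting exceptional levels through local Taylor polynomials is the method of Yomdin (1983). The example is a Brownian ratchet in the spirit of Büttiker (1987), and the noise-induced drift that powers it is described by Katzenberger (1991) and Li et al. (2022).

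## 5 Conclusion

Among the learning rates in (A.3), condition (2.4) characterizes those for which general nondegenerate noise is enough to avoid all isolated saddles of all smooth losses. The same rates give convergence to local minimizers when the critical values are discrete.

Two questions remain. Theorem 2.1 is proved by compactness, so our constants are not explicit. Also, the loss (3.1) is not analytic. We do not know whether each analytic loss admits a successful power law whose exponent depends on the loss and on the noise bounds.

# Appendix

## A Lipschitz vector fields for polynomials

A semialgebraic set or map has *bounded complexity* if it is described by boundedly many polynomials of bounded degree, with arbitrary real coefficients. We use the following standard facts (Bochnak et al., 1998; van den Dries, 1998). All bounds depend only on the dimension and the complexity of the data.

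- **(S1)** First-order definitions preserve bounded complexity. A family of nonempty sets has a choice function of bounded complexity.
- **(S2)** A subset of $\mathbb R$ is a union of boundedly many intervals, which may be points. A function of one variable is $C^1$ and monotone between boundedly many points. It satisfies a nonzero polynomial equation of bounded degree.
- **(S3)** A set has boundedly many connected components. Two points of a component are joined in it by a continuous path of bounded complexity.
- **(S4)** (Hardt.) For a family $(S_\sigma)_{\sigma\in[0,1]}$, one can remove boundedly many parameters so that the family is trivial over each remaining interval $I$. That is, its total space is homeomorphic to a product $I\times S$ by a map preserving $\sigma$.
- **(S5)** A set is a finite union of embedded $C^1$ manifolds, each semialgebraically diffeomorphic to an open cube or a point.

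We also use the following theorem.

**Selection theorem** (Fefferman and Shvartsman, 2018). *Let $\mathcal K(y)\subset\mathbb R^d$ be nonempty, compact and convex for each $y$ in a metric space. If $\mathcal K$ has an $L$-Lipschitz selection on every set of at most $2^d$ points, then it has a $C_dL$-Lipschitz selection on the whole space.*

Fix a polynomial $p$, a point $(z,c)\in\mathbb R^d\times\mathbb R$, a vector $(v,a)\in\mathbb R^d\times\mathbb R$ and $L>0$. For $y\in\mathbb R^d$ put
$$\mathcal K(y)=\big\{u:\ |u-v|\le L|y-z|,\ \ |u\cdot\nabla p(y)-a|\le L|p(y)-c|\big\}.$$
Call $(v,a)$ *$L$-admissible for $p$ at $(z,c)$* if, for all $y_1,\dots,y_{2^d}$, there are $u_i\in\mathcal K(y_i)$ with $|u_i-u_j|\le L|y_i-y_j|$. This is a first-order condition. When it holds, the selection theorem gives a field $\eta:\mathbb R^d\to\mathbb R^d$ with
$$\operatorname{Lip}(\eta)\le C_dL,\qquad|\eta(y)-v|\le L|y-z|,\qquad|\eta\cdot\nabla p-a|\le L|p-c|.\tag{A1}$$

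**Lemma A.1.** *Let $\sigma\mapsto(z(\sigma),c(\sigma))$ be a semialgebraic $C^1$ curve on an open interval. The set $E$ of parameters at which its velocity is not $L$-admissible for $p$ is a union of at most $N$ intervals, each of length at most $N/L$. Here $N$ depends only on $d$, $\deg p$ and the complexity of the curve.*

*Proof.* By (S1), $E$ has bounded complexity, and we can choose points $y_i(\sigma)$ that witness the failure and have bounded complexity as functions on $E$. Let $\mathcal G$ consist of the functions $p(y_i)-c$ and the coordinates of $y_i-z$ and $y_i-y_j$.

Suppose all $y_i$ are differentiable at an interior point of $E$, and $|g'|\le L|g|$ there for all $g\in\mathcal G$. Then $u_i=y_i'$ satisfies all the constraints, contradicting the choice of the $y_i$. So by (S2), apart from boundedly many points, $E$ is covered by boundedly many intervals on each of which some $g\in\mathcal G$ is $C^1$, never zero, and satisfies $|g'|>L|g|$. It remains to bound the length of any bounded interval $I$ of this kind.

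Write $\sum_iq_i(\sigma)g(\sigma)^i=0$, with boundedly many nonzero polynomials $q_i$ of bounded degree. There is a subinterval $I'$ with $|I'|\ge|I|/C$ whose distance from all complex roots of the $q_i$ is at least $|I'|$. Each $\log|q_i|$ varies by $O(1)$ on $I'$.

At each point of $I'$, the two largest terms of the equation are comparable. Hence $(i-j)\log|g|=\log|q_j/q_i|+O(1)$ for some $i\ne j$. The range of $\log|g|$ on $I'$ therefore has bounded measure. It is also an interval of length at least $L|I'|$. Thus $|I|\le C/L$. ∎

Call a level $c$ *$L$-regular for $(p,z)$* if $(0,1)$ is $L$-admissible for $p$ at $(z,c)$. Applying Lemma A.1 to $\sigma\mapsto(z,\sigma)$ shows that
$$\text{the levels that are not }L\text{-regular form at most }N\text{ intervals of length at most }N/L.\tag{A2}$$

## B Proof of Theorem 2.1

Write $e(t)=p(X_t)$, and let $\Phi(s,t)$ be the left side of (2.3).

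**Lemma B.1.** *Assume (2.2). Suppose $A\ge m^2$ and $\Phi(s',t')\le A(t'-s')^\theta$ for all $s\le s'<t'\le t$. For every Lipschitz field $\eta$, with $\ell=t-s$,*
$$\Big|\eta(X_s)\cdot(X_t-X_s-M_t+M_s)+\int_s^t(\eta\cdot\nabla p)(X_u)\,du\Big|\le C_\theta\operatorname{Lip}(\eta)\,\ell\,\big(|e(t)-e(s)|+A\ell^\theta\big).$$

*Proof.* Divide $[s,t]$ into $2^j$ intervals of length $\ell_j=2^{-j}\ell$, and let $\Delta$ denote increments over them. The hypothesis gives $|\Delta X|^2\le2\ell_j(A\ell_j^\theta-\Delta e)$. Summing,
$$\sum|\Delta X|^2\le2A\ell\ell_j^\theta+2\ell_j|e(t)-e(s)|,\qquad\sum|\Delta M|^2\le A\ell\ell_j^\theta.$$
Let $S_j$ be the left Riemann sum on this partition for $\int\eta(X)\cdot d(X-M)=-\int(\eta\cdot\nabla p)(X)\,du$. Then
$$|S_j-S_{j-1}|\le2\operatorname{Lip}(\eta)\sum\big(|\Delta X|^2+|\Delta M|^2\big).$$
Summing over $j\ge1$ bounds $|S_0-\lim_jS_j|$, as claimed. ∎

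**Step 1: normalization.** We may assume $m>0$. The number $A=\sup_{s<t}\Phi(s,t)/(t-s)^\theta$ is finite because $X$ is Lipschitz. Suppose the theorem fails, so that $A/m^2\to\infty$ along a sequence of examples.

In each example choose $s$ and $t=s+\tau$ with $\Phi(s,t)\ge A\tau^\theta/2$. Put $E=\max\{A\tau^\theta,|X_t-X_s|^2/\tau\}$. Translate, and measure time in units of $\tau$, loss in units of $E$, and space in units of $\sqrt{E\tau}$. This preserves the equation in (2.2) and the degree. We obtain examples $(p_n,X_n,M_n)$ on $[0,1]$ with $m_n\to0$, $X_n(0)=0$, $e_n(0)=0$ and
$$\Phi_n(s,t)\le(t-s)^\theta,\qquad|X_n(1)|\le1,\qquad e_n(1)+|X_n(1)|^2\ge\tfrac12.\tag{B1}$$

**Step 2: a limit path.** By (B1), $-3/2\le e_n\le1$ and $|X_n(t)-X_n(s)|^2\le7|t-s|$. Pass to a subsequence such that $X_n\to X$ uniformly and $e_n$ converges at rational times.

We have $e_n(t)\le e_n(s)+(t-s)^\theta$ for $s<t$. A bounded function with this property has one-sided limits everywhere, so it has only countably many discontinuities. This applies to $\bar e=\limsup e_n$. Inserting a rational between $s$ and $t$ gives
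$$\bar e(t)\le\liminf_n e_n(s)+2(t-s)^\theta.$$
Hence $e_n(s)$ converges at each continuity point $s<1$ of $\bar e$. A further subsequence converges everywhere, to a function $e$ with the same one-sided bound.

**Step 3: times of increase.** Put $b=X(1)$ and
$$Q(t)=e(t)+2b\cdot X(t)-(|b|^2+\tfrac14)t.$$
Then $Q(0)=0$ and $Q(1)\ge1/4$. Also $Q(t)-Q(s)\le\omega(t-s)$ for $s<t$, where $\omega(0+)=0$.

For $y\in(0,1/4)$ let $t_y=\sup\{t:Q(t)\le y\}$. The one-sided bound gives $Q(t_y)=y$ and $t_y<1$. So the set $R$ of these times is uncountable, and
$$Q(t)>Q(t_0)\quad\text{whenever }t_0\in R\text{ and }t>t_0.\tag{B2}$$

Let $Z=(X,e)$. Among semialgebraic sets $S\subset\mathbb R^{d+1}$ for which $R_S=\{t\in R:Z(t)\in S\}$ is uncountable, choose one of least dimension $l$. By (B2), $Z$ is injective on $R$, so $l\ge1$. By (S5), we may assume that $S$ is an embedded manifold with a semialgebraic $C^1$ chart $\psi:(0,1)^l\to S$.

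**Step 4: most tangent vectors of $S$ are admissible.** For $L\in\mathbb N$, let $E_{n,L}$ be the set of $u$ for which some $\partial_i\psi(u)$ is not $L$-admissible for $p_n$ at $\psi(u)$. Lemma A.1 and Fubini's theorem give $|E_{n,L}|\le C/L$.

These sets have uniformly bounded complexity. So the boundary of $E_{n,L}$ lies in the zero set of a polynomial $q_{n,L}$ of bounded degree whose coefficient vector has norm one. Pass to a subsequence with $q_{n,L}\to q_L$ for every $L$, and let $q\ne0$ be a limit point of $(q_L)$.

Suppose $q(u)\ne0$. Choose a closed ball $O\subset(0,1)^l$ around $u$ on which $q$ has no zero. Choose $L$ such that $q_L$ has no zero on $O$ and $C/L<|O|$. For large $n$, the ball $O$ misses the boundary of $E_{n,L}$ and is too large to be contained in that set. So it is disjoint from $E_{n,L}$. Thus all $\partial_i\psi(u)$ are $L$-admissible for all large $n$.

**Step 5: contradiction.** By the minimality of $l$, only countably many $t\in R_S$ satisfy $q(\psi^{-1}(Z(t)))=0$. Only countably many are discontinuities of $e$, or are isolated from the right in $R_S$. Choose $t_0\in R_S$ outside these exceptions, and choose $t_j\downarrow t_0$ in $R_S$.

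Let $(v,a)$ be one of the vectors $\partial_i\psi$ at $Z(t_0)$. Step 4 and (A1) give fields $\eta_n$ with a common Lipschitz bound. Apply Lemma B.1 to them on $[t_0,t]$ and let $n\to\infty$. By dominated convergence,
$$\big|v\cdot(X(t)-X(t_0))+a(t-t_0)\big|\le L\int_{t_0}^t|e(u)-e(t_0)|\,du+CL(t-t_0)\big(|e(t)-e(t_0)|+(t-t_0)^\theta\big).$$
The right side is $o(t-t_0)$. Write $\Delta$ for increments from $t_0$ to $t_j$. By linearity,
$$v\cdot\Delta X+a\,\Delta t=o(\Delta t)\quad\text{for every }(v,a)\in T_{Z(t_0)}S.\tag{B3}$$

By (B3), this tangent space cannot contain $(0,1)$. It therefore equals $\{(v,g\cdot v):v\in W\}$ for a subspace $W$ and a vector $g\in W$. Now (B3) says that the orthogonal projection of $\Delta X$ on $W$ is $-g\Delta t+o(\Delta t)$.

Since $Z(t_j)\to Z(t_0)$ within $S$, the increment $\Delta Z$ is within $o(|\Delta Z|)$ of the tangent space. It follows that $|\Delta Z|=O(\Delta t)$, and then that
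$$\Delta X=-g\Delta t+o(\Delta t),\qquad\Delta e=-|g|^2\Delta t+o(\Delta t).$$
Hence $\Delta Q=-(|g+b|^2+\frac14)\Delta t+o(\Delta t)$, which is negative for large $j$. This contradicts (B2). ∎

## C Proof of Theorem 2.2

We steer SGD to a bottom with a small control, and then remove the control by a change of measure.

### C.1 Reduction to a control problem

Shift time so that $k=0$. Put
$$h=\gamma^{1-\delta}/3,\qquad r=\gamma^\delta,\qquad\theta=\delta/3,\qquad D=\lceil4/\delta\rceil.$$
Constants do not depend on $\gamma$, which is taken sufficiently small. All balls are closed.

Cover the compact set $\{f\le\sup_\Omega f+1\}$ by $J\le Cr^{-d}$ balls $B(z_j,r)$ centered in that set. Let $p_j$ be the Taylor polynomial of $f$ of degree $D$ at $z_j$. On $B(z_j,\sqrt r)$,
$$|f-p_j|+|\nabla f-\nabla p_j|\le\gamma,\qquad|\nabla p_j|+|\nabla^2p_j|\le C.\tag{C1}$$

Consider the controlled recursion
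$$w_{i+1}=w_i-\gamma_i\big(\nabla f(w_i)-u_i+\zeta_{i+1}\big),\tag{C2}$$
with steps in $[\gamma/2,\gamma]$ and disturbances satisfying
$$|\zeta_i|\le C,\qquad\Big|\sum_{l=i}^{i'-1}\gamma_l\zeta_{l+1}\Big|\le\gamma\log(1/\gamma)\sqrt{i'-i}\quad(i<i').\tag{C3}$$
The *cost* of a control is $\sum|u_i|^2$.

**Proposition C.1.** *There is a rule choosing $u_i$ as a Borel function of $w_0,\dots,w_i$ with the following property. For every $w_0\in\Omega$ and all disturbances satisfying (C3), the recursion reaches a $3h$-bottom of loss at most $f(w_0)$ within $\gamma^{-3}$ steps. It stays in a fixed ball, uses $|u_i|\le C\sqrt h$, and has cost at most $C\gamma^{-(2d+2)\delta}$.*

We first deduce Theorem 2.2. Condition on $\mathcal F_0$, and evaluate the rule on the actual SGD iterates. Set $u_i=0$ from the first time that the rule ends, is undefined, or would violate one of its stated bounds. Define a probability $\mathbb Q$ by the density
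$$\prod_{i<\gamma^{-3}}\big(1-u_i^\top\Sigma_i^{-1}\xi_{i+1}\big).$$
By (A.2), each factor is positive and has conditional mean one.

Under $\mathbb Q$, the variables $\zeta_{i+1}=\xi_{i+1}+u_i$ are martingale differences, and (2.1) becomes (C2). Replace them by zero after the time horizon or after the iterates leave the fixed ball. They are then bounded. Azuma's inequality and a union bound show that (C3) has $\mathbb Q$-probability tending to one. By the proposition, the event $\mathcal E$ in the theorem has $\mathbb Q(\mathcal E)\ge1/2$.

The relative entropy of step $i$ is at most its $\chi^2$-divergence $u_i^\top\Sigma_i^{-1}u_i$. Hence $\mathrm{KL}(\mathbb Q\|\mathbb P)\le C\gamma^{-(2d+2)\delta}$. The theorem follows from
$$\mathbb Q(\mathcal E)\log\frac1{\mathbb P(\mathcal E)}\le\mathrm{KL}(\mathbb Q\|\mathbb P)+\log2.$$

The rest of this appendix proves Proposition C.1. All paths, partitions and chains below are chosen from semialgebraic families. By (S1), these choices can be made Borel.

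### C.2 Descent through a regular level

Let $X$ be the linear interpolation of (C2), with step $i$ lasting time $\gamma_i$.

**Lemma C.2.** *There is $\varepsilon=\varepsilon(d,\delta)\in(0,1)$ such that the following holds for each fixed $A$ and small $\gamma$. Let $F(x)=p_j(x)+q|x-z|^2$, where*
$$0\le q\le1,\qquad|z-z_j|\le Ar,\qquad\sqrt h\le\rho\le Ar,\qquad1/h\le L\le A/h.$$
*Let $c$ be $L$-regular for $(F,z)$, and put $\lambda=\varepsilon/L$. Suppose the current iterate $w$ satisfies $|w-z|\le\rho$ and $F(w)\le c+\lambda/2$. Under the control $u_i=-2q(w_i-z)$, an iterate with $F\le c-\lambda/2$ is reached within time $L\rho^2$. Until then, $F(X)\le c+\lambda$ and $|X-z|\le2\rho$.*

*Proof.* Assume $F(w)>c-\lambda/2$, and start the clock at zero. Let $t$ be the earliest of three times: the first iterate with $F\le c-\lambda/2$, the first time that $|X-w|=\rho$, and $L\rho^2$. Note that $t\le1/\gamma$.

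On $[0,t]$, each step has length $O(\gamma)$. By (C1),
$$\dot X=-\nabla F(X)+\dot M,\qquad\dot M=-\zeta_{i+1}+O(\gamma)\ \text{ during step }i.$$
By (C3), an increment of $M$ over a time $\ell\le t$ is at most $C\min\{\ell,\log(1/\gamma)\sqrt{\gamma\ell}\}$. So (2.2) holds with $m=C\gamma^{(1-\theta)/2}\log(1/\gamma)$, and
$$Km^2t^\theta\le C\gamma^{1-2\theta}\log^2(1/\gamma)=o(h).$$

One step changes $F$ by $O(\gamma)=o(h)$, so $F(X)\ge c-\lambda$ on $[0,t]$. Theorem 2.1 gives $F(X)\le c+\lambda$ there, and
$$|X_t-w|^2\le4\lambda t\le4\varepsilon\rho^2.$$
Also $|M_t-M_0|^2\le\lambda t$.

Take the field (A1) for $F$ with $(v,a)=(0,1)$. It satisfies $|\eta(w)|\le L\rho$, and $\eta\cdot\nabla F\ge1-\varepsilon$ along the path. Lemma B.1 yields
$$(1-\varepsilon)t\le3L\rho\sqrt{\lambda t}+C'\varepsilon t,$$
where $C'$ depends only on $d$ and $\theta$. For small $\varepsilon$, this implies $t\le36\varepsilon L\rho^2<L\rho^2$, and we also have $|X_t-w|<\rho$. So $t$ is the first of the three times. ∎

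### C.3 Travel within a sublevel set

Fix $p=p_j$ and a level $e$. Say that an iterate $w$ has *fallen* if $p(w)\le e-h$. Say that it has *arrived at $y$* if $|w-y|\le\sqrt h$ and $p\le p(y)+h$ on the segment $[w,y]$.

Put $R_n=\min\{\sqrt h\,\gamma^{-n\delta},r\}$. These scales reach $r$ after a bounded number of terms.

**Lemma C.3.** *Fix $n\ge0$ and $A\ge1$. Suppose the current iterate $w$ and a target $y$ lie in one component of $\{p\le e+Ah\}\cap B(x,AR_n)$, where $|x-z_j|\le Ar$. Then some control rule makes the iterates either fall or arrive at $y$. It takes at most $C\gamma^{-2}$ steps, stays within $Cr$ of $z_j$, uses $|u_i|\le C\sqrt h$, and costs at most $C\gamma^{-2\delta}$. The constant $C$ may depend on $n$ and $A$.*

*Proof.* We use induction on $n$, simultaneously for all $A$. We stop as soon as an iterate falls.

*The case $n=0$.* Let $G=|\nabla p(w)|$, and let $K_0$ be a large constant.

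If $G\le K_0\sqrt h$, choose a block of steps of total duration $\tau\in[1/2,1]$. Use $u_i=\nabla f(w_i)+(y-w)/\tau$. By (C3), the iterates follow the segment from $w$ to $y$ up to $o(\sqrt h)$. The gradient there is $O(\sqrt h)$. So they arrive at $y$, at cost $O(h/\gamma)$.

If $G>K_0\sqrt h$, use no control, for a time $\tau$ between $\sqrt{K_0h}/G$ and twice that value. Then $\gamma\ll\tau\le2K_0^{-1/2}$ and $\tau G^2\ge K_0^{3/2}h$. The accumulated disturbance is $o(\sqrt{h\tau})$, hence $o(\tau G)$. By (C1) and Gronwall's inequality, the displacement is
$$-\tau\nabla p(w)+(O(\tau)+o(1))\tau G.$$
For large $K_0$, the value of $p$ therefore drops by at least $\tau G^2/2\ge(A+1)h$. This is a fall.

*Induction step: preparation.* By (S3), join $w$ to $y$ in the given set by a path $\varphi:[0,1]\to\mathbb R^d$ of bounded complexity. Its coordinates have boundedly many monotone pieces, so its length is at most $CR_n$. We drag the iterate along this path with a spring. Put $\rho=R_{n-1}$, $A'=A+6$, and
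$$F_\sigma(v)=p(v)+\frac h{\rho^2}|v-\varphi(\sigma)|^2,\qquad S_\sigma=\{p\le e+A'h\}\cap B(\varphi(\sigma),A'\rho).$$
Until a fall, $p(X)\ge e-2h$. Consequently,
$$F_\sigma(X)\le e+(A+4)h\quad\Longrightarrow\quad X\in S_\sigma.\tag{C4}$$

Take the integer $N$ from (A2), and put $L=2N^2/h$ and $\lambda=\varepsilon/L$. For each $\sigma$, at least one of the $N+1$ levels
$$e+(A+2+l/N)h,\qquad l=0,\dots,N,$$
is $L$-regular for $(F_\sigma,\varphi(\sigma))$. By (S1), (S2) and (S4), we can remove boundedly many points from $[0,1]$ so that two properties hold on each remaining open interval $I$. One of these levels, $c_I$, is regular throughout $I$. And the family $S_\sigma$ is trivial over $I$.

Choose $[a_I,b_I]\subset I$ so that $\varphi$ has length at most $\rho$ on each gap left uncovered, including the initial and final gaps.

*Dragging over one interval.* Suppose the iterate has arrived at $\varphi(a_I)$. Then $F_{a_I}(X)\le e+(A+2)h\le c_I$.

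Move $\sigma$ from $a_I$ to $b_I$ in increments on which $\varphi$ has length at most $\kappa\rho$. By (C4), a small constant $\kappa$ ensures that $F_\sigma(X)$ rises by at most $\lambda/2$ during an increment, with $X$ held fixed. After each increment, apply Lemma C.2 with center $\varphi(\sigma)$, radius $A'\rho$ and level $c_I$. This restores $F_\sigma(X)\le c_I$ and keeps $F_\sigma(X)\le c_I+\lambda$ meanwhile.

Each application takes $O(\rho^2/(h\gamma))$ steps, with $|u_i|\le Ch/\rho\le C\sqrt h$. It therefore costs $O(h/\gamma)$. There are $O(R_n/\rho)=O(\gamma^{-\delta})$ increments. The total cost is $O(\gamma^{-2\delta})$, and the number of steps is $O(\gamma^{-2})$.

By (C4), the pair $(\sigma,X)$ has moved continuously in the total space of $(S_\sigma)_{\sigma\in I}$. Initially, $X$ and $\varphi(a_I)$ were joined by a segment in $S_{a_I}$. By triviality, at the end $X$ and $\varphi(b_I)$ lie in the same component of $S_{b_I}$.

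*Crossing the gaps.* Append the arc over the next gap to this component. This connects $X$ to the next target, which is $\varphi(a_{I'})$ or $y$, inside $\{p\le e+A'h\}\cap B(\varphi(b_I),A'\rho)$. The induction hypothesis, with a larger constant in place of $A$, carries the iterate there. The initial gap is handled in the same way. The number of intervals is bounded, so all stated bounds follow. ∎

### C.4 Proof of Proposition C.1

The rule works in rounds. At the start of a round, stop if the current iterate $w$ is a $3h$-bottom. Otherwise choose $j$ with $w\in B(z_j,r)$.

*Free rounds.* Suppose $c=p_j(w)$ is $(1/h)$-regular for $(p_j,z_j)$. Apply Lemma C.2 with $q=0$, $z=z_j$ and $\rho=r$. By (C1), the loss drops by at least $\varepsilon h/3$. This takes at most $2r^2/(h\gamma)$ steps and costs nothing.

*Paid rounds.* Otherwise put $e=f(w)$. Since $w$ is not a bottom, it is connected in $\{f\le e+3h\}$ to a point of loss at most $e-3h$. This connected set is covered by the components of the sets
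$$B(z_l,r)\cap\{p_l\le e+4h\},\qquad l=1,\dots,J.$$
By (S3), there are at most $CJ$ such components, and they are compact. So there is a chain of at most $CJ$ of them, with consecutive members intersecting, that leads from $w$ to a point where the corresponding polynomial is at most $e-2h$.

Apply Lemma C.3 at scale $r$, with $A=6$, to visit intersection points along this chain and then its endpoint. The definition of arrival and (C1) supply the hypothesis for each successive application. Arrival at the endpoint is itself a fall, and we end the round at the first fall. The loss has then dropped by at least $h/2$. The round costs at most $CJ\gamma^{-2\delta}$ and takes at most $CJ\gamma^{-2}$ steps.

*Counting.* By (A2) and (C1), the loss at the start of a paid round lies in a fixed union of at most $NJ$ intervals of length $O(h)$. Starting losses of successive paid rounds decrease by at least $h/2$. Hence there are $O(J)$ paid rounds, with total cost
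$$O(J^2\gamma^{-2\delta})=O(\gamma^{-(2d+2)\delta}).$$
Since $f$ is bounded below, there are $O(1/h)$ rounds altogether. The total number of steps is
$$O\big(r^2/(h^2\gamma)+J^2\gamma^{-2}\big)=o(\gamma^{-3}).\qquad∎$$

## D Proof of Theorem 2.3

It suffices to work on the event that all iterates lie in a fixed ball $\Omega$.

*Infinitely many bottoms.* We may take $b\ge1$ in (2.4). Choose $\delta$ with $(2d+2)\delta b<1$. For large $k$ satisfying (2.4), the rates on $[2k/3,k]$ lie in $[\gamma_k,2\gamma_k]$, by (A.3). This interval contains at least $\sqrt k$ disjoint blocks to which Theorem 2.2 applies with $\gamma=2\gamma_k$.

Each block starting in $\Omega$ succeeds with conditional probability at least $k^{-1/2}$. Take infinitely many disjoint intervals of this kind. Lévy's conditional Borel–Cantelli lemma shows that, almost surely on our event, a subsequence of the iterates consists of $\epsilon$-bottoms with $\epsilon\to0$.

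For an $\epsilon$-bottom $w$, let $S(w)$ be the component in the definition. It is compact, and $f$ oscillates by less than $2\epsilon$ on it. Its minimum is attained at an interior point, which is a local minimizer of $f$.

*Part 1.* Take a closed ball whose only critical point is a saddle at its center. From every point of the boundary sphere, a short move along $-\nabla f$ decreases $f$ monotonically by a fixed amount. So for small $\epsilon$, the set $S(w)$ cannot meet the sphere. It cannot lie inside the ball either, since it contains a local minimizer. Thus the ball contains no $\epsilon$-bottom, and the iterates cannot converge to its center.

*Part 2.* We use the following consequence of Benaïm (1999, Propositions 4.1, 4.4 and 6.4, and Theorem 5.7). Suppose the iterates are bounded, the martingale noise is bounded, $\sum\gamma_k=\infty$, $\gamma_k\log k\to0$, and the set of critical values has empty interior. Then almost surely the limit set $\Lambda$ is a compact connected set of critical points, on which $f$ has a constant value $c$.

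Choose $\epsilon_0$ such that $c$ is the only critical value in $[c-\epsilon_0,c+\epsilon_0]$. Let $U$ be the component of $\{f\le c+\epsilon_0\}$ containing $\Lambda$. It is a neighborhood of $\Lambda$. For $c<c'\le c+\epsilon_0$, the gradient flow retracts $U$ onto $U\cap\{f\le c'\}$, so the latter set is connected.

Take a late iterate $w\in U$ that is an $\epsilon$-bottom, with $|f(w)-c|+\epsilon<\epsilon_0$. The minimum of $f$ on $S(w)$ is a critical value within $\epsilon_0$ of $c$, so it equals $c$. Thus $f(w)+\epsilon>c$, and
$$S(w)=U\cap\{f\le f(w)+\epsilon\}.$$
Therefore $\min_Uf=c$, and every point of $\Lambda$ is a local minimizer. ∎

## E Proof of Lemma 3.1

Let $E=\operatorname{diag}(1,-1)$ and $F=\begin{pmatrix}0&1\\1&0\end{pmatrix}$. Put
$$\Gamma_0=I+uE+vF,\qquad u=\tfrac14\cos t,\qquad v=\tfrac12+\tfrac14\sin t.$$
This matrix is positive definite because $u^2+v^2<1$. Since $E^2=F^2=I$ and $EF+FE=0$, the solution of $\Gamma_0P+P\Gamma_0=\Gamma_0'$ is
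$$P=\alpha I+(u'/2-\alpha u)E+(v'/2-\alpha v)F,\qquad\alpha=\tfrac14\big(\log(1-u^2-v^2)\big)'.$$
We have $\operatorname{tr}(E\Sigma)=-2$ and $\operatorname{tr}(F\Sigma)=0$. Integration by parts and Green's theorem give
$$\int_0^{2\pi}\operatorname{tr}(P\Sigma)\,dt=-\frac12\oint\log(1-u^2-v^2)\,du=-\iint\frac{v\,du\,dv}{1-u^2-v^2}=:-2\pi\mu.$$
The enclosed disk lies in $\{v>0\}$, so $\mu>0$. Replacing $\Gamma_0$ by $\Gamma=e^\chi\Gamma_0$ replaces $P$ by $P_0=P+\chi'I/2$. We can choose a periodic $\chi$ that makes $\operatorname{tr}(P_0\Sigma)$ equal to its mean $-\mu$. ∎

## F Proof of Theorem 2.4

We take $g$ smooth, with $|g'|\le1$ and $g'(0)=0$. We require $g'>0$ on $(-\infty,2)\setminus\{0\}$ and $g'<0$ on $(2,\infty)$, with $g'$ constant near each of $\pm\infty$. We may further impose any positive upper bounds for $g'$ on the intervals $[-2^{-j},2^{-j}]$, $j\ge0$. To do so, build $g'$ from bump functions on dyadic shells with small enough coefficients.

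Both losses below satisfy (A.1) and have the critical points stated in the theorem. In both, the coordinate $x$ has drift $g'(x)$ for $x<0$, which is bounded below by a positive constant on each $(-\infty,-\epsilon]$. Since $\gamma_k\log k\to0$, Azuma's inequality and the Borel–Cantelli lemma show that the noise accumulated over windows of unit time tends to zero. As $\sum\gamma_k=\infty$, almost surely
$$\liminf x_k\ge0\quad\text{on the event that }x_{k+1}-x_k\to0.\tag{F1}$$

### F.1 The case $\sum\gamma_k^2<\infty$

Take $d=1$, $f=-g$ and $x_0=-1$, with noise uniform on $\{-1,0,1\}$. The series $\sum\gamma_k\xi_{k+1}$ converges almost surely. Choose $0=k_0<k_1<\cdots$ with $\gamma_{k_j}\le2^{-j-3}$ for $j\ge1$. Choose them so large that, with probability at least $1/2$, the partial sums after $k_j$ oscillate by at most $2^{-j-3}$ for every $j\ge1$.

With positive probability this event holds and the first $k_1$ noise variables also vanish. Require
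$$\gamma_0\sup g'\le\tfrac18,\qquad g'(x)\sum_{k<k_{j+1}}\gamma_k\le2^{-j-3}\ \text{ on }[-2^{-j},0].$$

Suppose $x_{k_j}\le-2^{-j}$. During $[k_j,k_{j+1}]$, an excursion above $-2^{-j}$ within the negative half-line gains at most $2^{-j-3}$ from each of three sources: its first drift step, its later drift steps, and the noise. So $x_k\le-2^{-j-1}$ throughout this interval. By induction, $x_k<0$ for all $k$. Then (F1) gives $x_k\to0$.

### F.2 The case $\sum\gamma_k^2=\infty$

Use the loss (3.1) and the noise of Section 3. Regular variation gives $\gamma_k\ge k^{-1/2-o(1)}$. The failure of (2.4) means that $\log(1/\gamma_k)/\log\log k\to\infty$. For large $k$ put
$$\kappa=\mu/2,\qquad a_k=\frac\kappa{4\log k},\qquad b_k=\gamma_k^{1/5}.$$

**Step 1: the amplitude $\lambda$.** Let $\epsilon_k=\exp(-\sqrt{\log(1/\gamma_k)\log\log k})$. Then $\epsilon_k=\gamma_k^{o(1)}$, and $\epsilon_k=o(a_k^m)$ for every $m$. For $x>0$ define
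$$\lambda_0(x)=\sup\{\epsilon_k:a_k\le4x\},\qquad\lambda(x)=\int\lambda_0(tx)\varrho(t)\,dt,$$
where $\varrho$ is a smooth probability density supported in $[1/2,1]$.

The function $\lambda$ is smooth, positive, bounded and nondecreasing. It satisfies $|\lambda^{(i)}(x)|\le C_ix^{-i}\lambda_0(x)$, and $\lambda_0(x)=o(x^m)$ at zero for every $m$. Hence $H$ is smooth on $\mathbb R$. Moreover, $\lambda(a_k/2)\ge\epsilon_k$.

**Step 2: the coordinate $y$ stays small.** Start at the origin. For any $k_1$, the first $k_1$ noise variables vanish with positive probability. Condition on this event, so that $w_{k_1}=0$. We claim that for large $k_1$, uniformly in $g$,
$$\mathbb P(|y_k|>b_k\text{ for some }k\ge k_1)\le1/4.\tag{F2}$$

Since $H$ is bounded and positive semidefinite, for $0<|y_i|\le b_i$ we have
$$\mathbb E\big[|y_{i+1}|\mid\mathcal F_i\big]\le|y_i|-4\gamma_i|y_i|^3+C\gamma_i^2/|y_i|.$$
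Suppose $k$ is the first violation. Let $j$ be the larger of $\lceil k/2\rceil$ and the index following the last $i<k$ with $|y_i|\le b_k/2$. On $[j,k)$, the drift of $|y|$ is at most $-c\gamma_kb_k^3$ per step.

Either $|y_j|\le3b_k/4$, or $j=\lceil k/2\rceil$. In the second case $|y_j|\le Cb_k=o(k\gamma_kb_k^3)$. In both cases, the martingale part of $|y_k|-|y_j|$ exceeds $c(b_k+(k-j)\gamma_kb_k^3)$.

Its increments are $O(\gamma_k)$. By Azuma's inequality, for fixed $j,k$ this has probability at most $\exp(-cb_k^4/\gamma_k)=\exp(-c\gamma_k^{-1/5})$. These bounds are summable over $j\le k$ and over $k$, which proves (F2).

**Step 3: a corrected coordinate.** For $x>0$ put
$$P(x)=-\frac{\lambda'(x)}{2\lambda(x)}I+x^{-2}P_0(1/x).$$
Lemma 3.1 gives $HP+PH=-H'$ and $\operatorname{tr}(P\Sigma)\le-\mu/x^2$. Choose $c_0>0$ with $\Gamma\succeq c_0I$. Using Frobenius norms, define
$$T(x)=\frac{1+|P|^2+|P'|^2+|H'|^2}{c_0\lambda},\qquad z=x+\tfrac12y^\top Py+T|y|^4.$$

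Work in the region $a_k/2\le x\le1$, $|y|\le2b_k$. By Step 1, the functions $P$ and $T$, and each of their derivatives, are bounded there by $\gamma_k^{-o(1)}$. Thus, with errors $O(\gamma_k^{1/5-o(1)})$,
$$z=x,\qquad\nabla z=(1,0,0),\qquad\nabla^2z=\operatorname{diag}(0,P).$$

Let $W=f+g$. In $-\nabla z\cdot\nabla W$, the terms quadratic in $y$ cancel, because $HP+PH=-H'$. The quartic terms are
$$-\tfrac14(y^\top P'y)(y^\top H'y)-4|y|^2y^\top Py-4T|y|^2y^\top Hy\le-|y|^4.$$
The remaining terms are at most $\gamma_k^{-o(1)}|y|^6$. So $\nabla z\cdot\nabla W\ge0$ for large $k$.

Put $V=e^{-\kappa/z}$. Suppose $a_k<x_k\le1/2$, $|y_k|\le b_k$ and $g'(x_k)\le\mu\gamma_k/32$. Then $|\nabla f(w_k)|=O(b_k)$. Along the next step, the derivatives of $V$ up to order three are at most $\gamma_k^{-o(1)}V(w_k)$. Taylor's formula gives
$$\mathbb E[V(w_{k+1})\mid\mathcal F_k]-V(w_k)\le\frac{\gamma_k^2V(w_k)}{x_k^4}\Big(\frac{\kappa\mu}{16}-\frac{\kappa\mu}2+\frac{\kappa^2}2+o(1)\Big)\le-c\gamma_k^2V(w_k).$$
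The three terms in parentheses come from $g'$, from $\nabla^2z$, and from the variance of $\xi^0$.

Set $V_k=V(w_k)$ if $x_k>a_k$, and $V_k=0$ otherwise. If $x_k\le a_k$ and $|y_k|\le b_k$, then $V_{k+1}\le e^{-\kappa/(2a_k)}=k^{-2}$. In both situations,
$$\mathbb E[V_{k+1}\mid\mathcal F_k]\le(1-c\gamma_k^2)V_k+k^{-2}.\tag{F3}$$
This holds for $k\ge k_*$, where $k_*$ and $c>0$ do not depend on $g$.

**Step 4: the slope $g$.** Define $v_{k_*}=0$ and $v_{k+1}=(1-c\gamma_k^2)v_k+k^{-2}$. Since $\sum\gamma_k^2=\infty$, we have $v_k\to0$. Choose $k_*\le k_1<k_2<\cdots$ so that (F2) holds, $a_{k_j}<2^{-j}$, and
$$v_{k_j}+\sum_{k\ge k_j}k^{-2}\le2^{-j-2}\exp(-\kappa2^{j+1}).$$
Now choose $g$ with $g'\le\mu\gamma_{k_{j+1}}/32$ on $[0,2^{-j}]$ for every $j\ge1$.

Let $\tau$ be the first $k\ge k_1$ at which $|y_k|>b_k$, or at which $x_k>2^{-j}$ for the index $j$ with $k_j\le k<k_{j+1}$. Inequality (F3) holds before $\tau$, so $\mathbb E[V_k;\tau\ge k]\le v_k$. Optional stopping gives
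$$\mathbb E[V_\tau;\ k_j\le\tau<k_{j+1}]\le v_{k_j}+\sum_{k\ge k_j}k^{-2}.$$

We have $|y_\tau|\le2b_\tau$. So on this event, $x_\tau>2^{-j}$ implies $V_\tau\ge\exp(-\kappa2^{j+1})$. The probability of stopping because of $x$ is therefore at most $\sum_{j\ge1}2^{-j-2}=1/4$.

Together with (F2), this gives $\mathbb P(\tau=\infty)\ge1/2$. On that event $y_k\to0$ and $\limsup x_k\le0$. By (F1), $w_k\to0$. ∎

## References

Anandkumar, A. & Ge, R. (2016) Efficient approaches for escaping higher order saddle points in non-convex optimization. *COLT*.

Azizian, W., Iutzeler, F., Malick, J. & Mertikopoulos, P. (2024) What is the long-run distribution of stochastic gradient descent? A large deviations analysis. *ICML*.

Benaïm, M. (1999) Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*.

Bochnak, J., Coste, M. & Roy, M.-F. (1998) *Real Algebraic Geometry*. Springer.

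Bolte, J., Daniilidis, A., Lewis, A. & Shiota, M. (2007) Clarke subgradients of stratifiable functions. *SIAM J. Optim.* 18.

Brandière, O. & Duflo, M. (1996) Les algorithmes stochastiques contournent-ils les pièges? *Ann. Inst. H. Poincaré Probab. Statist.* 32.

Büttiker, M. (1987) Transport as a consequence of state-dependent diffusion. *Z. Phys. B* 68.

Davis, D., Drusvyatskiy, D., Kakade, S. & Lee, J. D. (2020) Stochastic subgradient method converges on tame functions. *Found. Comput. Math.* 20.

van den Dries, L. (1998) *Tame Topology and O-minimal Structures*. Cambridge University Press.

Fefferman, C. & Shvartsman, P. (2018) Sharp finiteness principles for Lipschitz selections. *Geom. Funct. Anal.* 28.

Ge, R., Huang, F., Jin, C. & Yuan, Y. (2015) Escaping from saddle points: online stochastic gradient for tensor decomposition. *COLT*.

Holley, R., Kusuoka, S. & Stroock, D. (1989) Asymptotics of the spectral gap with applications to the theory of simulated annealing. *J. Funct. Anal.* 83.

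Karatapanis, K. (2018) One-dimensional system arising in stochastic gradient descent. arXiv:1802.06760.

Katzenberger, G. S. (1991) Solutions of a stochastic differential equation forced onto a manifold by a large drift. *Ann. Probab.* 19.

Li, Z., Wang, T. & Arora, S. (2022) What happens after SGD reaches zero loss? A mathematical framework. *ICLR*.

Mertikopoulos, P., Hallak, N., Kavis, A. & Cevher, V. (2020) On the almost sure convergence of stochastic gradient descent in non-convex problems. *NeurIPS*.

Mostowski, T. (1985) Lipschitz equisingularity. *Dissertationes Math.* 243.

Parusiński, A. (1994) Lipschitz stratification of subanalytic sets. *Ann. Sci. École Norm. Sup.* 27.

Pemantle, R. (1990) Nonconvergence to unstable points in urn models and stochastic approximations. *Ann. Probab.* 18.

Pemantle, R. (1991) When are touchpoints limits for generalized Pólya urns? *Proc. Amer. Math. Soc.* 113.

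*Polynomial-time handovers from strict and degenerate saddles to local Polyak–Łojasiewicz basins in deep learning* (2026). arXiv:2612.31290.

Qiu, J., Ma, B., Milzarek, A. & Zhang, J. (2026) Stochastic saddle avoidance beyond unit excitation and smoothness: a pathwise Lyapunov–Perron framework. arXiv:2608.03001.

Raimond, O. & Tarrès, P. (2023) Non-convergence to unstable equilibriums for continuous-time and discrete-time stochastic processes. arXiv:2311.02978.

Yomdin, Y. (1983) The geometry of critical and near-critical values of differentiable mappings. *Math. Ann.* 264.

Young, L. C. (1936) An inequality of the Hölder type, connected with Stieltjes integration. *Acta Math.* 67.
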